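\documentclass[preprint,authoryear,12pt]{elsarticle}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\sign}{sign}
\begin{document}
\begin{frontmatter}
\title{A Short Convergence Proof for the Adaptive-Gain Second-Order Sliding Mode Error System}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{abstract}
In this paper, a short proof is given of the finite-time convergence theorem of Liu, Laghrouche, Harmouche and Wack for their adaptive sliding mode observer of a multi-cell converter. The setting is the two-state error system of the original proof, in which the gains act inside the integrator and commutations cause no jumps. The perturbation is a differentiable function of the current error that vanishes at zero and whose time derivative has an \emph{unknown} bound. A two-term Lyapunov function and two scalar inequalities replace all the matrix estimates. The inequality between the gains and the boundedness and observability assumptions turn out to be unnecessary. When the jumps are taken into account and the commutations have a positive dwell time, the current error and its derivative still reach zero in finite time, but need not remain there.
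\end{abstract}
\end{frontmatter}

\section{INTRODUCTION}
A multi-cell converter shares a high voltage among several switches by means of flying capacitors. The capacitor voltages are needed for control, and estimating them from the load current saves sensors \citep{gateau}. For this purpose, \citet{liu} proposed an observer based on the second-order sliding mode algorithm with linear terms (SOSML) of \citet{moreno08}. Its four gains are powers of a single adaptive parameter. Their main result, Theorem~1, states that the current error converges to zero in finite time although no bound on the perturbation is known.

Their proof lifts the planar error to three coordinates and differentiates a quadratic form. It uses four $3\times3$ matrices and their extreme eigenvalues, and it estimates the variation of the gains separately. To make one of the matrices positive definite, it requires
\begin{equation}\label{eq:old}
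4\alpha_0k_{\alpha_0}>8k_{\lambda_0}^2\alpha_0+9\lambda_0^2k_{\lambda_0}^2 .
\end{equation}
The same method is used for a multivariable version by \citet{nagesh} and for a smooth adaptive version by \citet{wang}.

Several other methods are available for constant gains. For the super-twisting algorithm without linear terms, there are strict Lyapunov functions \citep{moreno12,seeber} and computer-generated certificates \citep{zapf}. With linear terms, \citet{orlov} start from the mechanical energy, which is only a weak Lyapunov function, and add invariance and homogeneity arguments. Making an energy strict by raising it to a power and adding a cross term is also a known device. The closest instance is the homogeneous Lyapunov function of \citet{host} for higher-order super-twisting; see also \citet{cruz} and \citet{shi}.

In this paper, that device is combined with the scaling of \citet{liu}, which they base on \citet{respondek}. The contribution is the observation that the resulting function can be estimated globally from \emph{lower} bounds on the damping and restoring terms, without homogeneity and without differentiating these terms. The linear terms only improve the lower bounds, and the variation of the gains merely changes the coefficient of the linear damping. Neither needs an estimate of its own, and (\ref{eq:old}) disappears. The proof uses no stability theorem. It also treats the case, left out of the original argument, in which the adaptation stops while the gains are still small.

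The paper has four further sections. Section~2 recalls the converter and the observer. Section~3 introduces the error system and explains when it represents the switched observer. Section~4 contains the theorem and its proof, followed by a separate proposition on commutations. Section~5 concludes.

\section{MODELING OF THE CONVERTER AND ITS OBSERVER}
Let $I$ be the load current, $V_{c_1},V_{c_2}$ the capacitor voltages and $S_1,S_2,S_3\in\{0,1\}$ the switch positions of a three-cell converter. With $u_j=S_{j+1}-S_j$ for $j=1,2$, the model of \citet{liu} is
\[
\dot I=-\frac RLI+\frac ELS_3-\frac{u_1V_{c_1}+u_2V_{c_2}}L+\tilde f(e_1),\qquad
\dot V_{c_j}=\frac{u_j}{c_j}I,
\]
where $e_1=I-\hat I$ and $\tilde f$ is the perturbation. Their observer is
\[
\dot{\hat I}=-\frac RLI+\frac ELS_3-\frac{u_1\hat V_{c_1}+u_2\hat V_{c_2}}L+\mu,\qquad
\dot{\hat V}_{c_j}=\frac{u_j}{c_j}I+k_j\mu .
\]
The errors $e_1$ and $e_{j+1}=V_{c_j}-\hat V_{c_j}$ therefore satisfy
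\begin{equation}\label{eq:errors}
\dot e_1=w-\mu,\qquad \dot e_{j+1}=-k_j\mu,\qquad
w=\tilde f(e_1)-\frac{u_1e_2+u_2e_3}{L}.
\end{equation}
The correction term is
\begin{align}
\mu&=\lambda_0|le_1|^{1/2}\sign e_1+k_{\lambda_0}le_1+\nu,\label{eq:mu}\\
\nu&=\int_0^t\left(\alpha_0l\sign e_1+k_{\alpha_0}l^2e_1\right)d\tau,\label{eq:inside}
\end{align}
and the parameters follow the law
\begin{equation}\label{eq:law}
(\dot l,k_1,k_2)=
\begin{cases}
(k,\,0,\,0),& e_1\neq0,\\
(0,\,-\kappa u_1,\,-\kappa u_2),& e_1=0.
\end{cases}
\end{equation}
The constants $\lambda_0,\alpha_0,k_{\lambda_0},k_{\alpha_0},k,\kappa$ and $l(0)$ are positive.

\section{HYBRID ERROR ANALYSIS}
Put $\varphi_1=w-\nu$. Between commutations, (\ref{eq:errors})--(\ref{eq:inside}) give the \emph{error system}
\begin{equation}\label{eq:sys}
\left\{
\begin{aligned}
\dot e_1&=-\lambda_0|le_1|^{1/2}\sign e_1-k_{\lambda_0}le_1+\varphi_1,\\
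\dot\varphi_1&=-\alpha_0l\sign e_1-k_{\alpha_0}l^2e_1+\varrho_1,
\end{aligned}
\right.
\end{equation}
where $\varrho_1=\frac{d}{dt}\tilde f(e_1)-(u_1\dot e_2+u_2\dot e_3)/L$. By (\ref{eq:law}),
\begin{equation}\label{eq:rho}
\varrho_1=\frac{d}{dt}\tilde f(e_1)\qquad\text{wherever } e_1\neq0 .
\end{equation}

System (\ref{eq:sys}) is equation (20) of \citet{liu}. They identify the current error dynamics with it for all $t\ge0$, and Theorem~\ref{thm:main} is stated for the same system. This identification involves two conventions.
\begin{itemize}
\item The gains act inside the integrator, as in (\ref{eq:inside}). Their equation (10) is printed with
\begin{equation}\label{eq:outside}
\nu=\alpha_0l\sigma+k_{\alpha_0}l^2\int_0^te_1\,d\tau,\qquad \sigma=\int_0^t\sign e_1\,d\tau,
\end{equation}
which would add terms in $\dot l$ to (\ref{eq:sys}).
\item The jumps of $w$, and hence of $\varphi_1$, at commutations are left out. Remark~\ref{rem:switch} shows that permanent convergence cannot hold in general if they are kept.
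\end{itemize}
Proposition~\ref{prop:switch} gives a result without these conventions.

A trajectory is a locally absolutely continuous function on $[0,\infty)$ that satisfies the equations almost everywhere (a.e.), with $\sign0\in[-1,1]$. An absolutely continuous function has derivative zero a.e.\ on its zero set. The first equation of (\ref{eq:sys}) thus gives
\begin{equation}\label{eq:zero}
\varphi_1=\dot e_1=0\qquad\text{a.e.\ on }\{t:e_1(t)=0\}.
\end{equation}
On this set, the proof of Theorem~\ref{thm:main} uses only (\ref{eq:zero}) and $\dot l\ge0$. It therefore also covers Filippov and Krasovskii solutions.

\begin{remark}\label{rem:switch}\rm
Consider (\ref{eq:errors}), (\ref{eq:mu}) and (\ref{eq:law}) with either form of $\nu$, with $\tilde f(0)=0$ and $(e_2,e_3)(0)\ne0$. Let $(u_1,u_2)$ alternate periodically between $(-1,0)$ and $(0,-1)$. At almost every time, either $\dot e_2=\dot e_3=0$, or $e_1=0$ and $\mu=-(u_1e_2+u_2e_3)/L$. Hence $(e_2,e_3)$ solves a linear equation with bounded coefficients and never vanishes. If $e_1$ were zero from some time on, the continuity of $\mu$ would force $e_2=e_3$ at every later commutation. Between two of these, one voltage error is constant and the other is multiplied by a factor in $(0,1)$. Both would have to vanish, which is impossible.
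\end{remark}

\section{ADAPTIVE-GAIN SOSML CONVERGENCE ANALYSIS}
The original theorem assumes that
\begin{equation}\label{eq:pert}
\left|\frac{d}{dt}\tilde f(e_1)\right|\le\chi_1,\qquad \tilde f(0)=0,
\end{equation}
for an unknown constant $\chi_1$. The first condition means that $t\mapsto\tilde f(e_1(t))$ is $\chi_1$-Lipschitz. \citet{liu} differentiate $\tilde f$ without specifying its regularity, and it is read here as a differentiable function. Only the existence of $\tilde f'(0)$ is used, and only in the case that their proof omits.

\begin{thm}\label{thm:main}
Let $\lambda_0,\alpha_0,k_{\lambda_0},k_{\alpha_0},k$ and $l(0)$ be arbitrary positive numbers, and let $\tilde f$ be differentiable at $0$. For every trajectory of the error system (\ref{eq:sys}) with the adaptive law (\ref{eq:law}) along which (\ref{eq:pert}) holds, there is a finite time $T$ such that $e_1(t)=\varphi_1(t)=0$ for all $t\ge T$.
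\end{thm}

\begin{proof}
Put $x=le_1$ and $y=\varphi_1$. Wherever $e_1\ne0$, we have $|\varrho_1|\le\chi_1$ and
\begin{equation}\label{eq:scaled}
\dot x=l(y-g),\qquad \dot y=-lh+\varrho_1,
\end{equation}
with the damping and restoring terms
\[
g=\lambda_0|x|^{1/2}\sign x+\Big(k_{\lambda_0}-\frac k{l^2}\Big)x,\qquad
h=\alpha_0\sign x+k_{\alpha_0}x .
\]
Let $M=\max\{1/\alpha_0,\,1/(\lambda_0\sqrt{\alpha_0})\}$ and define
\begin{equation}\label{eq:V}
r=\left(y^2+2\alpha_0|x|+k_{\alpha_0}x^2\right)^{1/2},\qquad V=Mr^3-xy .
\end{equation}
The function $V$ is locally Lipschitz, hence locally absolutely continuous along the trajectory. Since $|y|\le r$ and $|x|\le Mr^2/2$,
\begin{equation}\label{eq:bounds}
\tfrac12Mr^3\le V\le2Mr^3,\qquad |\partial_yV|=|3Mry-x|\le4Mr^2 .
\end{equation}

\emph{Step 1: $V$ decreases once $l\ge l_*:=\max\{\sqrt{k/k_{\lambda_0}},\,16M\chi_1\}$.}
Where $e_1\neq0$, (\ref{eq:scaled}) gives $r\dot r=-lgh+\varrho_1y$, and so
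\begin{equation}\label{eq:Vdot}
\dot V=-l\left(3Mrgh-gy-xh+y^2\right)+\varrho_1\,\partial_yV .
\end{equation}
For $l\ge l_*$, both $g$ and $h$ have the sign of $x$, and
\[
M|h|\ge M\alpha_0\ge1,\qquad Mr|g|\ge M\sqrt{\alpha_0|x|}\,\lambda_0\sqrt{|x|}\ge|x| .
\]
Multiplying these by $r|g|$ and by $|h|$, respectively, gives
\begin{equation}\label{eq:two}
Mrgh\ge gy,\qquad Mrgh\ge xh .
\end{equation}
Thus $3Mrgh\ge gy+2xh$, and the bracket in (\ref{eq:Vdot}) is at least $xh+y^2\ge r^2/2$. Therefore
\begin{equation}\label{eq:decay}
\dot V\le-\Big(\frac l2-4M\chi_1\Big)r^2\le-\frac l4\,r^2 .
\end{equation}
This also holds a.e.\ where $e_1=0$, because there $r=V=0$ by (\ref{eq:zero}), and hence $\dot V=0$.

\emph{Step 2: the origin is reached.}
Suppose that $l(t_0)\ge l_*$ for some $t_0$. Then $V$ is nonincreasing after $t_0$. While it is positive, (\ref{eq:bounds}) and (\ref{eq:decay}) give $\frac d{dt}V^{1/3}\le-\gamma l$, with $\gamma=(2M)^{-2/3}/12$. Hence
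\begin{equation}\label{eq:time}
e_1(t)=\varphi_1(t)=0\qquad\text{for all } t\ge t_0+\frac{24M\,r(t_0)}{l(t_0)},
\end{equation}
and the theorem holds. Suppose instead that $l$ stays below $l_*$. Then $\{t:e_1(t)\ne0\}$ has measure at most $l_*/k$, so (\ref{eq:zero}) provides a time $T$ with $e_1(T)=\varphi_1(T)=0$.

\emph{Step 3: the origin is not left, even if $l$ stays small.}
Put $z=y-\tilde f(e_1)$ and $U=z^2+2\alpha_0|x|+k_{\alpha_0}x^2$, so that $U(T)=0$. Where $e_1=0$, we have $U=\dot U=0$ a.e. Where $e_1\ne0$, (\ref{eq:rho}) gives $\dot z=-lh$, so $\dot U=-2lh\,(g-\tilde f(e_1))$. Moreover,
\[
(g-\tilde f(e_1))\sign e_1\ge\lambda_0\sqrt{l(0)|e_1|}-\frac{k|e_1|}{l(0)}-|\tilde f(e_1)| .
\]
Since $\tilde f(e_1)=O(|e_1|)$, there is an $\varepsilon>0$ such that the right-hand side is nonnegative for $|e_1|\le\varepsilon$. Thus $U$ remains zero from $T$ up to the first later time at which $|e_1|=\varepsilon$. As $U=0$ implies $e_1=0$, there is no such time. Hence $e_1=\varphi_1=0$ on $[T,\infty)$.
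\end{proof}

The following remarks and proposition are not needed for this proof.

\begin{remark}\rm
Neither (\ref{eq:old}) nor Assumptions 1 and 2 of \citet{liu} (bounded states and observability) were used. Theorem~\ref{thm:main} covers, for example, the gains $(\lambda_0,\alpha_0,k_{\lambda_0},k_{\alpha_0})=(2,4,2.5,20)$ of their simulations. These violate (\ref{eq:old}), whose two sides are then $320$ and $425$.
\end{remark}

\begin{remark}\rm
Steps 1 and 2 apply to \emph{any} measurable $\varrho_1$ with $|\varrho_1|\le\chi_1$. They alone replace the whole original argument, which takes for granted that $l$ passes a threshold. For Filippov solutions it does, since the regularization discards the null set $e_1=0$ and gives $\dot l\equiv k$.

If the adaptation does stop at $e_1=0$, a bound on $\varrho_1$ is not enough for permanent convergence. Take $e_1=(t-n)^2(n+2^{-n}-t)^2$ on $[n,n+2^{-n}]$ for $n\ge1$, and $e_1=0$ elsewhere. Then $l$, $\sqrt{e_1}$ and $\dot e_1$ are bounded and Lipschitz. The two equations (\ref{eq:sys}) define a Lipschitz $\varphi_1$ and a bounded $\varrho_1$, yet $e_1$ leaves zero at arbitrarily late times. This is why Step~3 uses the form of the perturbation.
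\end{remark}

The function (\ref{eq:V}) also applies to the switched observer itself, including the printed form (\ref{eq:outside}) of the integral term.

\begin{prop}\label{prop:switch}
Consider a trajectory of (\ref{eq:errors}), (\ref{eq:mu}) and (\ref{eq:law}), with arbitrary positive constants, along which (\ref{eq:pert}) holds. Let $(u_1,u_2)$ be piecewise constant and right-continuous, with a positive lower bound on the time between commutations. Suppose that one of the following holds:
\begin{itemize}
\item $\nu$ is given by (\ref{eq:inside});
\item $\nu$ is given by (\ref{eq:outside}), and the observer state $\sigma$ is bounded.
\end{itemize}
Then $e_1(t)=\varphi_1(t)=0$ at arbitrarily large times $t$.
\end{prop}

\begin{proof}
Suppose that $r>0$ for all large $t$. The first equation of (\ref{eq:sys}) remains valid, so (\ref{eq:zero}) shows that $e_1\ne0$ for almost all large $t$. From some time on, therefore, $\dot l=k$ and $e_2,e_3$ are constant. In particular $w=O(t)$, and $w/l$ is bounded.

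Between commutations, (\ref{eq:scaled}) holds with $\varrho_0+\theta ky/l$ in place of $\varrho_1$, where $\varrho_0$ is bounded. For (\ref{eq:inside}), take $\theta=0$ and $\varrho_0=\dot w$. For (\ref{eq:outside}), we have $\dot\nu=lh+2k\nu/l-k\alpha_0\sigma$ and $\nu=w-y$, so take $\theta=2$ and $\varrho_0=\dot w+k\alpha_0\sigma-2kw/l$. Now
\[
3V-y\,\partial_yV=3Mr(r^2-y^2)-2xy\ge6r|x|-2r|x|\ge0 .
\]
Step~1, with a bound on $|\varrho_0|$ in place of $\chi_1$, thus gives $\dot V\le-lr^2/4+6kV/l$ for large $t$. Consequently $W=V^{1/3}/l^2$ satisfies $\dot W\le-\gamma/l$ between commutations.

At a commutation time $t_i$, the variables $x$ and $l$ are continuous, and $y$ jumps by at most $2(|e_2|+|e_3|)/L$. By (\ref{eq:bounds}), $V^{1/3}$ is Lipschitz in $y$, uniformly in $x$. The jump of $W$ is therefore $O(t_i^{-2})$, and these jumps are summable because of the dwell time. Since $\int^\infty dt/l=\infty$, it follows that $W\to-\infty$, contradicting $W\ge0$.
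\end{proof}

\section{CONCLUSIONS}
In this paper, finite-time convergence of the adaptive SOSML error system (\ref{eq:sys}), for a differentiable perturbation satisfying (\ref{eq:pert}), was derived from the function $Mr^3-xy$ and the two inequalities (\ref{eq:two}). The proof has two advantages besides its length: 1) it holds for all positive gains; 2) it covers an adaptation that stops below the threshold. For the switched observer, under the hypotheses of Proposition~\ref{prop:switch}, the same function shows that the current error and its derivative keep returning to zero, although commutations can prevent them from staying there.

\end{document}
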